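# The Mind Change Complexity of Learning Bayes Net Structure with Hidden Variables from Rank Tests and from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies, in Gold's learning paradigm, the problem of learning a linear Gaussian Bayes net with $n$ observed variables and any number of hidden variables. Constraint-based methods for this problem test whether minors of the covariance matrix vanish. We obtain the following results. (1) The mind change complexity of learning from these rank tests is $2^{\Theta(n)}$, for dependency data and for independency data. With minors of order at most $r$, where $9\le r\le n$, it is $(2n/r)^{\Theta(r)}$. (2) The lower bound already holds for a single causal question: a learner can be forced to alternate exponentially often between "$A$ causes $B$" and "$B$ causes $A$". (3) The alternations occur on actual samples. There is one Gaussian distribution on which, with high probability, every correct constraint-based algorithm using threshold tests goes through all of them. (4) A learner that reads the sample itself solves the same problem with at most $\binom n2$ mind changes, with high probability, and this is optimal. Thus hidden variables do not increase the number of mind changes that learning requires, but learning them through rank tests increases it exponentially.

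## 1. Introduction

A method that learns causal structure from a growing sample must sometimes take back a conclusion. Learning theory asks how often this is necessary, and which methods do it no more often than necessary. Schulte, Luo and Greiner [12] answered these questions for Bayes nets whose $n$ variables are all observed. They treated the outcomes of conditional independence tests as the strings of a language, and showed that $\binom n2$ mind changes are necessary and sufficient. Their optimal learner for dependency data prefers the graph with the fewest edges. This gives a learning-theoretic justification for a simple form of Ockham's razor in constraint-based learning.

In most applications some causes are not measured, and their number is unknown. For linear models, the constraint-based approach then turns to *rank constraints*, which state that a minor of the covariance matrix vanishes. Conditional independencies and Spearman's tetrad equations are special cases. We ask whether the constraint-based approach remains efficient in this setting.

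We show that it does not. Every learner that sees only the outcomes of rank tests can be forced to change its mind exponentially often, and each of the changes can be made to reverse a causal conclusion. We construct exponentially many nets, each with more dependencies than the one before. In the even-numbered nets the rank constraints imply that $A$ is a cause of $B$, whatever the hidden variables may be. In the odd-numbered nets they imply that $B$ is a cause of $A$. The order of presentation need not be chosen by an adversary, since tests applied to a growing sample from a single distribution pass through the whole sequence.

The exponential cost comes from the tests and is not inherent in the learning problem. We give a learner that uses the sample correlation matrix, converges to the same answer, and with high probability makes at most $\binom n2$ mind changes.

*Paper Organization.* Section 2 reviews language learning and Bayes nets with hidden variables. Section 3 defines and discusses the learning model. Section 4 states the main construction and derives the lower bounds from it. Section 5 presents the optimal learner for samples. Section 6 carries out the construction.

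*Related Work.* The closest work is [12], whose upper bound rests on Chickering's proof of Meek's conjecture [1] and on the theory of inclusion depth [10]. Kelly and Mayo-Wilson [8] showed that, given enough variables, every consistent method can be forced to flip a causal conclusion any prescribed number of times; see also [5]. Their flips are unavoidable, and we use their perturbation argument for our quadratic lower bound. All but quadratically many of the flips constructed here are avoidable.

Rank constraints were characterized graphically by Sullivant, Talaska and Draisma [15], extending the tetrad representation theorem [14]. They underlie many algorithms for learning hidden structure [13, 7, 3]. Recent work [11, 4] motivates score-based alternatives by the propagation of testing errors, and selects models of least dimension. Our learner for samples also prefers low dimension. To our knowledge, the results below are the first superquadratic mind change bounds for acyclic nets, and the first exponential separation in mind changes between learning such nets from tests and from samples.

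## 2. Preliminaries: Language Identification and Bayes Nets with Hidden Variables

### 2.1. Language Identification with Bounded Mind Changes

We follow [6, 12]. A **language** is a set of statements. A **text** for a language $L$ is an infinite sequence that lists exactly the members of $L$, with repetitions and pauses allowed. A **learner** maps each finite initial segment of a text to a language or to "?". It **identifies** a collection $\mathcal L$ if it converges to $L$ on every text for every $L\in\mathcal L$.

A **mind change** occurs when an output other than ? is followed by a different output. The **mind change complexity** of $\mathcal L$ is the least $k$ such that some learner identifies $\mathcal L$ with at most $k$ mind changes on every text. We use the finite case of a result from [10] (see [12, Prop. 7]).

**Proposition 1.** *The mind change complexity of a finite collection $\mathcal L$ is the largest $k$ such that $\mathcal L$ contains a chain $L_0\subsetneq L_1\subsetneq\dots\subsetneq L_k$.*

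### 2.2. Bayes Nets with Hidden Variables

Fix a set $\mathbf V$ of $n$ observed variables. A **net** is a finite directed acyclic graph whose nodes include $\mathbf V$. The other nodes are **hidden**. Each variable is a linear function of its parents plus an independent Gaussian error with mean zero and positive variance. The **model** of a net is the set of covariance matrices on $\mathbf V$ obtained as the coefficients and variances vary.

We write $u\leftrightarrow v$ for a hidden node that has no parents and has exactly the children $u$ and $v$. We write $u\leadsto v$ if there is a directed path from $u$ to $v$. The submatrix of $\Sigma$ with rows $I$ and columns $J$ is $\Sigma[I,J]$.

A **trek** from $u$ to $v$ is a pair of directed paths with a common first node, a left path ending in $u$ and a right path ending in $v$. Paths of length zero are allowed. A pair $(L,R)$ of node sets **t-separates** $I$ from $J$ if every trek from $I$ to $J$ has a node of $L$ on its left path or a node of $R$ on its right path.

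**Theorem 2** (Sullivant, Talaska and Draisma [15]). *The maximum rank of $\Sigma[I,J]$ over the model of a net equals the minimum of $|L|+|R|$ over the pairs $(L,R)$ that t-separate $I$ from $J$.*

In particular, a covariance vanishes throughout the model if and only if no trek joins the two variables.

For a polynomial $f$ in a variable $\varepsilon$, let $\operatorname{ord} f$ be the exponent of the largest power of $\varepsilon$ dividing $f$, with $\operatorname{ord}0=\infty$. The **corank** of a square matrix is its size minus its rank.

## 3. Learning Hidden Structure with Bounded Mind Changes

### 3.1. Definition of the Learning Model

A **rank statement** of order $k\ge1$ is a pair $(I,J)$ of $k$-element subsets of $\mathbf V$. The two sets may overlap. For a covariance matrix $\Sigma$, let $\mathcal D_r(\Sigma)$ be the set of statements of order at most $r$ with $\det\Sigma[I,J]\ne0$.

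The **dependency relation** $\mathcal D_r(G)$ of a net $G$ is the union of the sets $\mathcal D_r(\Sigma)$ over its model. The **independency relation** consists of the remaining statements of order at most $r$. A matrix $\Sigma$ in the model of $G$ is **faithful** to $G$ if $\mathcal D_n(\Sigma)=\mathcal D_n(G)$. Minors are polynomials in the parameters, so almost all parameter values give a faithful matrix.

Learning from dependency data means identifying the collection of all relations $\mathcal D_r(G)$. Learning from independency data means identifying the collection of their complements. We also consider the more modest task of learning one causal direction.

**Definition 3.** *The relation $\mathcal D_r(G)$ **forces** $A\leadsto B$ if $A\leadsto B$ holds in every net $G'$ with $\mathcal D_r(G')=\mathcal D_r(G)$. A **direction learner** outputs $A\leadsto B$, $B\leadsto A$ or ?, and converges to the forced direction whenever the true relation forces one. Its **reversals** are its alternations between the two directions, with outputs of ? ignored.*

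### 3.2. Discussion of the Learning Model

*The Hypothesis Space.* There is no bound on the number of hidden variables and no restriction on their position. The collection of languages is nevertheless finite, because there are finitely many statements.

*The Data Model.* For Gaussian variables, $X$ and $Y$ are dependent given $S$ exactly when $\det\Sigma[S\cup\{X\},S\cup\{Y\}]\neq0$. So for $r=n$ our data include those of [12]. The parameter $r$ reflects the fact that practical algorithms limit the size of their tests.

*Output of the Learner.* The learner has to find only the relation $\mathcal D_r(G)$. Learners that read the sample will have the same target, so the two kinds of learner differ only in their evidence.

## 4. The Mind Change Complexity of Learning from Rank Tests

Our lower bounds follow from one construction, which is proved in Section 6.

**Theorem 4.** *Let $d\ge1$, let $q\ge2$ be even, and let $n\ge14dq+4$. There are observed variables $A,B$, nets $G_0,\dots,G_{q^d-1}$, and positive definite matrices $\Sigma(\varepsilon)$ for $0\le\varepsilon\le1$, with entries polynomial in $\varepsilon$, that have the following properties.*

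1. *$(I,J)\in\mathcal D_n(G_t)\iff\operatorname{ord}\det\Sigma(\varepsilon)[I,J]\le2t+1$.*
2. *If $r\ge7d+2$, then $\mathcal D_r(G_t)$ forces $A\leadsto B$ for even $t$ and forces $B\leadsto A$ for odd $t$.*
3. *If $\det\Sigma(\varepsilon)[I,J]$ is not the zero polynomial, then $\Sigma(0)[I,J]$ has corank at most $1$.*
4. *For all sufficiently small $\varepsilon>0$, the matrix $\Sigma(\varepsilon)$ is faithful to some net.*

For the rest of this section let $n\ge32$ and $9\le r\le n$, and put
$$d=\min\left(\left\lfloor\frac{r-2}7\right\rfloor,\left\lfloor\frac{n-4}{28}\right\rfloor\right),\qquad q=2\left\lfloor\frac{n-4}{28d}\right\rfloor .$$
Then $n\ge14dq+4$ and $r\ge7d+2$. Since $d=\Theta(r)$, $q=\Theta(n/r)$ and $q\ge2$, we have $q^d=(2n/r)^{\Theta(r)}$.

**Theorem 5.** *For dependency data and for independency data:*

1. *The mind change complexity lies between $q^d-1$ and $(\mathrm en/r)^{2r}$. For $r=n$ it lies between $2^{\lfloor(n-4)/28\rfloor}-1$ and $4^n$.*
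2. *Every direction learner for $A,B$ makes at least $q^d-1$ reversals on some text.*

*Proof.* By Theorem 4(1), the relations $\mathcal D_r(G_t)$ increase with $t$. Consecutive relations force opposite directions, so they are distinct. Their complements form a chain in the opposite order. Proposition 1 gives the lower bound in Part 1.

The number of strict inclusions in any chain is at most the number of statements, which is $\sum_{k=1}^r\binom nk^2$. This is at most $(\mathrm en/r)^{2r}$ and at most $4^n$.

For Part 2, list $\mathcal D_r(G_0)$ and pause until the learner outputs $A\leadsto B$. It must do so, since otherwise it fails on a text for $\mathcal D_r(G_0)$. Then list $\mathcal D_r(G_1)$ and pause until it outputs $B\leadsto A$. Continue along the chain. For independency data, begin with the last net. ■

Without hidden variables, a strictly larger dependency relation requires strictly more edges. This is the fact behind the bound $\binom n2$ in [12]. The chain above rules out any comparable measure of simplicity for rank constraints.

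**Corollary 6.** *A real-valued function on nets that increases strictly whenever $\mathcal D_n$ increases strictly takes $2^{\Omega(n)}$ distinct values. In particular, for large $n$ the dimension of the model is not such a function.*

In Theorem 5 an adversary chooses the order of the data. We now show that sampling produces the same order.

Let $\hat\Sigma$ be the sample covariance matrix of $N$ independent observations. A **threshold test** reports the dependency $(I,J)$ if a statistic exceeds a threshold $\tau_N$. The statistic may be $|\det\hat\Sigma[I,J]|$, the smallest singular value of $\hat\Sigma[I,J]$, or the smallest sample canonical correlation between $I$ and $J$. We assume
$$\tau_N\to0,\qquad\sqrt N\,\tau_N\to\infty,\qquad\tau_{N+1}/\tau_N\to1 .$$
The first two conditions make the test consistent. An example is $\tau_N=\sqrt{(\log N)/N}$.

A **constraint-based algorithm** computes its output, at each sample size, from the current outcomes of the tests of order at most $r$. It is **correct** if it outputs the forced direction whenever these outcomes form a relation $\mathcal D_r(G)$ that forces one.

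**Theorem 7.** *Fix a threshold test and $\eta>0$. There is a Gaussian distribution, faithful to a net, such that with probability at least $1-\eta$ every correct constraint-based algorithm makes at least $q^d-1$ reversals as the sample grows.*

*Proof.* Sample from $\Sigma(\varepsilon)$ and let $\varepsilon\to0$. Let $N_t$ be the least integer from which on $\tau_N\le\varepsilon^{2t+3/2}$. Then $N_t\to\infty$ and $\tau_{N_t}/\varepsilon^{2t+3/2}\to1$. For small $\varepsilon$ we have $N_0<N_1<\dots<N_{q^d-1}$.

Fix $(I,J)$ and let $v=\operatorname{ord}\det\Sigma(\varepsilon)[I,J]$. If $v$ is finite, the absolute determinant is $\Theta(\varepsilon^v)$. So is the smallest singular value, because by Theorem 4(3) the other singular values stay bounded away from zero. If $v=\infty$, both quantities are zero.

Both quantities are locally Lipschitz functions of the matrix. Hence their sample versions at size $N_t$ differ from them by $O_P(N_t^{-1/2})=o_P(\tau_{N_t})$. The smallest sample canonical correlation is the smallest singular value of
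$$\hat\Sigma[I,I]^{-1/2}\,\hat\Sigma[I,J]\,\hat\Sigma[J,J]^{-1/2}.$$
Since $\Sigma(0)$ is positive definite, it is within a constant factor of the smallest singular value of $\hat\Sigma[I,J]$, with probability tending to $1$.

So, with probability tending to $1$, the test at size $N_t$ reports $(I,J)$ if and only if $v\le2t+1$. There are finitely many statements and finitely many values of $t$. For small $\varepsilon$, therefore, with probability at least $1-\eta$ the outcomes at size $N_t$ equal $\mathcal D_r(G_t)$ for every $t$. Parts 2 and 4 of Theorem 4 complete the proof. ■

At the sample sizes $N_t$ the test outcomes do not conflict with one another, since they are exactly those of a net. A procedure for resolving conflicts among tests would therefore not prevent the reversals.

## 5. A Mind-Change Optimal Learner for Samples

A **sample learner** maps finite sequences of observations measurably to languages or to ?. It is **consistent** if it converges almost surely to $\mathcal D_r(\Sigma)$ whenever the observations are Gaussian with a covariance matrix $\Sigma$ faithful to some net. In this section $1\le r\le n$.

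**Theorem 8.** *Let $\eta>0$.*

1. *There is a consistent sample learner that, for every positive definite $\Sigma$, makes at most $\binom n2$ mind changes with probability at least $1-\eta$.*
2. *Every consistent sample learner makes at least $\binom n2$ mind changes with probability at least $1-\eta$ for some $\Sigma$ faithful to a net.*

*Proof.* Put $m=\binom n2$.

Part 1. A minor of $\Sigma$ vanishes if and only if the same minor of the correlation matrix vanishes. We regard the correlation matrix as a point $\rho\in\mathbb R^m$. Let $\mathcal F$ be the smallest family of irreducible real algebraic sets such that

- $\mathcal F$ contains $\mathbb R^m$ and the irreducible components of the zero set of each minor, and
- if $F,F'\in\mathcal F$, then the irreducible components of $F\cap F'$ are in $\mathcal F$.

A component of $F\cap F'$ other than $F$ and $F'$ has smaller dimension than both. By downward induction on dimension, $\mathcal F$ is finite.

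Let $F_\rho$ have least dimension among the members that contain $\rho$. If $\rho\in F'\in\mathcal F$, then a component of $F_\rho\cap F'$ through $\rho$ cannot have smaller dimension, so it equals $F_\rho$. Thus $F_\rho$ lies in every member that contains $\rho$. It follows that $F_\rho$ is unique, and that a minor vanishes at $\rho$ if and only if it vanishes on all of $F_\rho$.

Choose increasing sample sizes, called checkpoints, such that the sample correlation matrix $\hat\rho_j$ at checkpoint $j\ge1$ satisfies
$$\Pr\big(\|\hat\rho_j-\rho\|>2^{-j}\big)\le\eta2^{-j}\quad\text{for every }\Sigma .$$
This is possible by Chebyshev's inequality. Sample correlations are unchanged by rescaling to unit variances, and after rescaling each sample covariance has variance at most $2/N$.

Initially every member of $\mathcal F$ is active and the learner outputs ?. It updates its output only at checkpoints. At checkpoint $j$ it does the following.

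1. Deactivate each $F$ with $\operatorname{dist}(\hat\rho_j,F)>3\cdot2^{-j}$.
2. Activate each $F$ with $\operatorname{dist}(\hat\rho_j,F)\le2^{-j}$.
3. If there is a unique active member of least dimension, output the set of statements of order at most $r$ whose minors do not vanish identically on it. Otherwise output ?.

By the Borel–Cantelli lemma, almost surely $\|\hat\rho_j-\rho\|\le2^{-j}$ for all large $j$. Then the active members are eventually exactly those containing $\rho$, and the output converges to $\mathcal D_r(\Sigma)$.

With probability at least $1-\eta$ the inequality holds for all $j$. In that event, a member deactivated at checkpoint $j$ has distance more than $2\cdot2^{-j}$ from $\rho$, so it is never reactivated. A mind change then occurs only when the unique active member of least dimension is deactivated. This raises the least active dimension, which always lies between $0$ and $m$. So there are at most $m$ mind changes. Outputs that are not the relation of any net can be replaced by ? without adding mind changes.

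Part 2. We use the perturbation argument of [8]. Start from the net with no edges and add the $m$ links $u\leftrightarrow v$ between observed variables one at a time. This gives $m+1$ nets with increasing models and distinct relations $\mathcal D_1$. Put $\delta=\eta/(2m+2)$.

Choose a matrix faithful to the first net, and a sample size at which the learner is correct with probability at least $1-\delta$. Faithful matrices are dense in each model. So we can choose a matrix faithful to the second net for which the law of the sample so far changes by at most $\delta$ in total variation. Then choose a larger sample size at which the learner is correct for the second net with probability at least $1-\delta$. Continue in this way. Under the last matrix, the learner outputs all $m+1$ relations with probability at least $1-\eta$. ■

The construction also shows how the constraint-based approach can be repaired.

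**Corollary 9.** *There is a finite set of polynomials in the correlations with the following property. From any text listing those that are nonzero at $\rho$, a learner can identify $\mathcal D_r(\Sigma)$ with at most $\binom n2$ mind changes.*

*Proof.* Each $F\in\mathcal F$ is the zero set of one real polynomial. Deactivate $F$ when that polynomial is listed, and use Step 3 above. ■

These additional tests are not needed for identification in the limit, but they reduce the number of mind changes from exponential to quadratic.

## 6. Construction of an Exponential Chain of Nets

This section proves Theorem 4. We may assume $n=14dq+4$. Further observed variables can be added as isolated nodes: a submatrix involving them either has a zero row or column, or is the direct sum of a smaller submatrix and a nonsingular diagonal matrix.

The strategy is as follows. We build a net from a directed graph, called a circuit, in such a way that the rank constraints reveal which sets of vertices carry a path through the circuit, and reveal nothing else about it. We can therefore rewire the circuit freely, as long as no such set loses its path. The circuits add exponentially many paths in lexicographic order. The newest path reaches either $A$ or $B$ first, and serves as an instrument that orients the edge between them.

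### 6.1. Circuits and Matchings

An **index** is a pair $(j,x)$ with $1\le j\le d$ and $0\le x<q$. A **circuit** is a loopless directed graph whose vertices are a source $s$, two sinks $a,b$, and two copies $i',i''$ of each index $i$. No arc leads directly from $s$ to a sink. For a set $U$ of indices and $c\subseteq\{a,b\}$, a directed path **links $c$ within $U$** if it leads from $s$ to a member of $c$ and its inner vertices are copies of indices in $U$.

From a circuit $H$ we build a bipartite graph, whose vertices are called **ports**. Each index owns seven left ports and seven right ports, arranged in pairs:

- two *main* pairs, one for each copy of the index;
- two pairs consisting of a left *hub* and a right *leaf*;
- three pairs consisting of a left *leaf* and a right *hub*.

There is also a left port for $s$, and there are right ports for $a$ and $b$. The edges are the following.

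1. The two ports of each pair are joined.
2. Every hub is joined to every port on the other side that is not a leaf.
3. For each arc $u\to v$ of $H$, the left port of $u$ is joined to the right port of $v$.

Fix $\sigma\subseteq\{s\}$ and $c\subseteq\{a,b\}$. For index sets $U,U'$, let $\nu_H(U,U')$ be the size of a maximum matching between the left ports of $U\cup\sigma$ and the right ports of $U'\cup c$. Write $\nu_0$ for the case of the circuit with no arcs.

**Assertion 10.** *If $U=U'$, $\sigma=\{s\}$, and some path of $H$ links $c$ within $U$, then $\nu_H(U,U')=\nu_0(U,U')+1$. In all other cases $\nu_H(U,U')=\nu_0(U,U')$. Moreover, $\nu_0(U,U)=7|U|$.*

*Proof.* A leaf is adjacent only to its partner. So some maximum matching contains every hub–leaf pair of the indices in $U\cap U'$. Remove these pairs, together with the other leaves, which are isolated.

Case 1: $U=U'$. Only the main ports of $U$ and the ports of $\sigma\cup c$ remain. The main pairs form a matching that covers every remaining left port except $s$. Its augmenting paths correspond exactly to the paths of $H$ that link $c$ within $U$. This gives all claims for $U=U'$.

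Case 2: $U\ne U'$. We show that the smaller side of the remaining graph can be matched completely without edges of the third kind. Put $p=|U\setminus U'|$ and $p'=|U'\setminus U|$. Match the main pairs of $U\cap U'$. This leaves at most $4p+1$ left ports and at most $5p'+2$ right ports. Exactly $2p+3p'$ of these ports are hubs.

A vertex cover of the edges of the second kind among these ports contains all the hubs or one entire side. If $p\le p'$, then $p'\ge1$ and $2p+3p'\ge4p+1$. If $p>p'$, then $2p+3p'\ge5p'+2$. So every cover is at least as large as the smaller side, and König's theorem gives the required matching. ■

### 6.2. From Matchings to Minors

For each index $i$ take blocks $X_i$ and $Y_i$ of seven observed variables each. Let $X$ consist of the blocks $X_i$ and one further variable $X_0$, and let $Y$ consist of the blocks $Y_i$. Write $X_U=\bigcup_{i\in U}X_i$, and likewise $Y_U$.

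We define a matrix $\Phi=DZD'$ with rows $X$ and columns $Y\cup\{a,b\}$. The three factors have distinct indeterminates in the following positions, and zeros elsewhere.

- In $D$: between each variable of $X_i$ and each left port of $i$, and between $X_0$ and the port $s$.
- In $Z$: at the edges of the bipartite graph.
- In $D'$: between each right port of $i$ and each variable of $Y_i$, between the port $a$ and the column $a$, and between the port $b$ and the column $b$. We call the last two entries $\alpha$ and $\beta$.

The arcs of a circuit may carry nonnegative integer weights. The entry of $Z$ for an arc of weight $w$ is then multiplied by $\varepsilon^w$. In an unweighted circuit all weights are $0$.

For $S\subseteq X$, $T\subseteq Y$ and $c\subseteq\{a,b\}$ with $|S|=|T|+|c|$, put $\varphi_c(S,T)=\det\Phi[S,T\cup c]$.

**Assertion 11.** *For each pair $(S,T)$, one of the following holds for all weighted circuits and all $c$ of size $|S|-|T|$.*

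1. *$\operatorname{ord}\varphi_c(S,T)=0$.*
2. *$\operatorname{ord}\varphi_c(S,T)=\infty$.*
3. *$\operatorname{ord}\varphi_c(S,T)$ is the least weight of a path that links $c$ within $\{i:X_i\subseteq S\}$, and is $\infty$ if there is no such path.*

*If $T=\emptyset$ or $c=\emptyset$, then (1) or (2) holds. The ranks of $\Phi[S,T\cup c]$ for any two circuits differ by at most $1$.*

*Proof.* Consider the layered graph that leads from $S$ through the left and right ports to $T\cup c$, along the nonzero entries of $D$, $Z$ and $D'$. By the Cauchy–Binet formula, $\varphi_c(S,T)$ is a signed sum over the systems of $|S|$ vertex-disjoint paths in this graph (cf. [9]). Distinct systems give distinct monomials. So $\operatorname{ord}\varphi_c(S,T)$ is the least weight of such a system. For the same reason the rank is the maximum number of disjoint paths, which by Menger's theorem is the size of a minimum separator.

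A minimum separator can be chosen to avoid $X_0$ and the columns $a,b$, since their ports serve equally well. It contains all or none of each set $S\cap X_i$, because the members of this set have the same neighbours. The same holds for $T\cap Y_i$. Its ports must cover the edges between the blocks that survive. By König's theorem,
$$\operatorname{rank}\Phi[S,T\cup c]=\min_{U,U'}\Big(\nu_H(U,U')+\big|S\setminus(X_U\cup\{X_0\})\big|+\big|T\setminus Y_{U'}\big|\Big),\tag{1}$$
where $\sigma=\{s\}$ if $X_0\in S$ and $\sigma=\emptyset$ otherwise. With Assertion 10, this proves the claim about ranks.

Call $(U,U')$ *deficient* if its term in (1) is less than $|S|$ for the circuit with no arcs. That circuit treats $a$ and $b$ symmetrically, so deficiency depends only on $(S,T)$.

If no pair is deficient, there is a system that uses no arcs, and (1) of the assertion holds. By Assertion 10, a circuit can raise a deficient term to $|S|$ only if $U=U'$, $X_0\in S$, and the term equals $|S|-1$. If some deficient pair is not of this form, then (2) holds.

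Suppose that there are deficient pairs and all are of this form. For such a pair,
$$7|U|+|T\setminus Y_U|=|S\cap X_U|\le7|U| .$$
Hence $X_U\subseteq S$ and $T\subseteq Y_U$. Then $|S|\le7|U|+2$, so $U=\{i:X_i\subseteq S\}$. Thus there is just one deficient pair, and a circuit admits a system if and only if it has a path linking $c$ within $U$.

Apply this criterion to the circuit formed by the arcs that a given system uses. It shows that those arcs include a linking path. Apply it to the circuit formed by a single linking path. It shows that some system uses only arcs of that path. This proves (3).

If $c=\emptyset$, no path links $c$. If $T=\emptyset$, then $|S|\le2$, so $U=\emptyset$, and no path links a sink within $\emptyset$. In both cases (3) reduces to (2). ■

### 6.3. The Nets

The observed variables are those of $X$, those of $Y$, and three more, $W=\{A,B,C\}$. Their number is $14dq+4$. Given a circuit $H$, make every port a hidden node and add the following edges and links.

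- For each index $i$: edges from each left port of $i$ to each variable of $X_i$, and from each right port of $i$ to each variable of $Y_i$.
- The edges $s\to X_0$, $a\to A$ and $b\to B$.
- A link $u\leftrightarrow v$ for each edge $uv$ of the bipartite graph.
- A link between any two variables of $X$, and between any two variables of $Y$.
- The links $C\leftrightarrow A$ and $C\leftrightarrow B$.

We complete the net in three ways. The net $G^{\to}(H)$ has the additional edge $A\to B$. The net $G^{\leftarrow}(H)$ has the additional edge $B\to A$. The net $G^*(H)$ has the additional edges $a\to B$ and $b\to A$, and the link $A\leftrightarrow B$.

Let $Z$ hold the covariances between left and right ports, and let $D,D'$ hold the coefficients of the edges in the first two items. In all three nets the covariance matrix, with blocks $X,Y,W$, has the form
$$\Sigma=\begin{pmatrix}P&\Phi_Y&\Phi_{ab}M\\ \Phi_Y^{\top}&Q&0\\ (\Phi_{ab}M)^{\top}&0&\Gamma\end{pmatrix},\qquad M=\begin{pmatrix}1&\lambda&0\\ \lambda'&1&0\end{pmatrix}.\tag{2}$$
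Here $\Phi_Y$ and $\Phi_{ab}$ are the indicated columns of $\Phi$, and $M$ has rows $a,b$ and columns $A,B,C$. We use four choices of $M$.

| Case | $\lambda$ | $\lambda'$ |
|---|---|---|
| $G^{\to}$ | $\Gamma_{AB}/\Gamma_{AA}$ | $0$ |
| $G^{\leftarrow}$ | $0$ | $\Gamma_{AB}/\Gamma_{BB}$ |
| $G^*$, with $\alpha\beta\ne0$ | indeterminate | indeterminate |
| $\Sigma(\varepsilon)$, defined below | $\Gamma_{AB}/\Gamma_{AA}$ | $\Gamma_{AB}/\Gamma_{BB}$ |

For the first row, the coefficient $\lambda$ of $A\to B$ equals $\Gamma_{AB}/\Gamma_{AA}$ because $B-\lambda A$ is uncorrelated with $A$. The second row is symmetric.

The nonzero entries of $D,Z,D'$ can take arbitrary values. With the parameters involving ports fixed, the remaining parameters move $(P,Q,\Gamma)$ over an open set of triples of symmetric matrices. So a minor vanishes on the model if and only if it vanishes when the entries of $P,Q,\Gamma$ in (2) are also indeterminates. We regard them in this way from now on.

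Fix a statement $(I,J)$, and write $I_X=I\cap X$ and so on. Since $\Sigma$ is symmetric, we may assume
$$k=|J_W|-|I_W|\ge0,\qquad\text{and we put}\qquad\ell=|J_Y|-|I_Y| .$$
Every minor of a symmetric matrix of indeterminates is nonzero, so $\Gamma[I_W,J_W]$ has full row rank. Let the $k$ columns of $K$ be a basis of its kernel, padded with zeros to vectors indexed by $W$. Put $E=\Phi_{ab}MK$. For $S\subseteq X$ and $T\subseteq Y$ with $|S|=|T|+k$, define
$$g(S,T)=\det\big(\Phi[S,T]\ \ E[S]\big),$$
where $E[S]$ consists of the rows $S$ of $E$. Omitting the arguments $(S,T)$, we have
$$g=\begin{cases}\varphi_\emptyset&\text{if }k=0,\\ \mu_a\varphi_{\{a\}}+\mu_b\varphi_{\{b\}}&\text{if }k=1,\text{ where }MK=(\mu_a,\mu_b)^\top,\\ \det(MK)\,\varphi_{\{a,b\}}&\text{if }k=2,\\ 0&\text{if }k=3.\end{cases}\tag{3}$$

We shall use two facts about (3). First, for all four choices the kernel of $M$ is spanned by the unit vector of $C$. So the rank of $MK$ does not depend on the choice. Second, the two terms for $k=1$ cannot cancel. Every monomial of the first contains $\alpha$ and not $\beta$, and the reverse holds for the second.

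**Assertion 12.** *Consider (2) for any weighted circuit and any of the four choices of $M$.*

1. *If $\ell\ge0$, then*
$$\operatorname{ord}\det\Sigma[I,J]=\min\{\operatorname{ord}g(S,T):S\subseteq I_X,\ T\subseteq J_Y,\ |T|=\ell,\ |S|=\ell+k\}.$$
2. *If $\ell<0$, then $\operatorname{ord}\det\Sigma[I,J]$ is $0$ or $\infty$, and it does not depend on the circuit, the weights or $M$.*
3. *If $\det\Sigma[I,J]\ne0$, then $\Sigma[I,J]$ has corank at most $1$ at $\varepsilon=0$.*

*Proof.* Change basis in the columns $J_W$ so that the block $\Gamma[I_W,J_W]$ becomes an identity matrix followed by $k$ zero columns, the latter given by $K$. Use the identity columns to clear the rest of the rows $I_W$, and then delete these rows and columns. What remains is
$$\Xi=\begin{pmatrix}P'&\Phi[I_X,J_Y]&E[I_X]\\ \Phi[J_X,I_Y]^\top&Q[I_Y,J_Y]&0\end{pmatrix}.$$
Here $P'$ is $P[I_X,J_X]$ plus a matrix that is polynomial in $\varepsilon$ and does not involve $P$ or $Q$. These operations preserve the order of the determinant and the corank at $\varepsilon=0$.

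Part 1. Expand $\det\Xi$ along the columns $J_X$, and expand each complementary minor along its rows in $I_Y$. This expresses $\det\Xi$ in terms of minors that have rows in $I_X$, all the columns of $E$, and at least $\ell$ columns in $J_Y$. Expand each of these along the columns of $E$ and $\ell$ of the others. Thus $\det\Xi$ is a combination of the listed $g(S,T)$ with coefficients polynomial in $\varepsilon$, and its order is at least the stated minimum.

Conversely, the part of $\det\Xi$ that has degree $|J_X|$ in $P$ and degree $|I_Y|$ in $Q$ is
$$\sum_{S,T}\pm\det P[I_X\setminus S,J_X]\;\det Q[I_Y,J_Y\setminus T]\;g(S,T).\tag{4}$$
The sets $S$ and $T$ can be recovered from any monomial in $P,Q$ of their term, by counting how often each variable occurs as a subscript. So different terms do not cancel, and the order equals the minimum.

Part 2. For $\det\Xi\ne0$ it is necessary that $E[I_X]$ have rank $k$ and that $\Phi[J_X,I_Y]$ have rank at least $|\ell|$. These conditions involve only the minors $g(S,\emptyset)$ and the minors $\varphi_\emptyset$. By Assertion 11 and the two facts about (3), these minors have order $0$ or $\infty$, independently of the circuit, the weights and $M$. So it suffices to show that $\det\Xi\neq0$ at $\varepsilon=0$ whenever both conditions hold at $\varepsilon=0$.

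Set $\varepsilon=0$. Choose $T'\subseteq I_Y$ of size $|\ell|$ such that $\Phi[J_X,T']$ has independent columns. In the part of $\det\Xi$ of degree $|J_Y|$ in $Q$, the monomials of $\det Q[I_Y\setminus T',J_Y]$ occur only in the product of that minor with
$$\pm\det\begin{pmatrix}P'&E[I_X]\\ \Phi[J_X,T']^\top&0\end{pmatrix}.$$
This determinant is a nonzero multiple of $\det(K_1^\top P'K_2)$, where $K_1$ and $K_2$ are bases of the kernels of $E[I_X]^\top$ and $\Phi[J_X,T']^\top$. Its part of highest degree in $P$ is $\det(K_1^\top P[I_X,J_X]K_2)$.

Regard the two kernels as subspaces of the space with coordinates $X$. Any two subspaces become coordinate subspaces in a suitable basis. In that basis the last determinant is, up to a nonzero factor, a minor of a generic symmetric matrix. So it is nonzero.

Part 3. By Part 2 we may assume $\ell\ge0$. By Part 1, some listed $g(S,T)$ is nonzero, so some $\varphi_c(S,T)\ne0$ occurs in (3) with a nonzero coefficient. Setting $\varepsilon=0$ deletes the arcs of positive weight. By Assertion 11, $\Phi[S,T\cup c]$ then still has rank at least $|S|-1$.

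The same bound holds for $(\Phi[S,T]\ \ E[S])$. For $k=1$, set $\alpha$ or $\beta$ to zero to see this. So deleting a suitable row and column of this matrix leaves a matrix that is nonsingular at $\varepsilon=0$. (If $S$ is empty, $\det\Xi$ has order $0$ and there is nothing to prove.) Delete the same row and column from $\Xi$. The expansion (4) for the smaller matrix shows that its determinant is nonzero at $\varepsilon=0$. ■

### 6.4. Adding Paths in Lexicographic Order

Write each number $0\le t<q^d$ in base $q$ as $t_1\dots t_d$, with the most significant digit first. Put $U_t=\{(j,t_j):1\le j\le d\}$. A path from $s$ to a sink **spells** $t$ if its inner vertices are copies of $(1,t_1),\dots,(d,t_d)$, in this order. The **favoured sink** of $t$ is $a$ if $t$ is even and $b$ if $t$ is odd. Since $q$ is even, it depends only on the last digit.

The weighted circuit $H^*$ uses only the first copies of the indices.

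- There are arcs from $s$ to every $(1,x)'$, and from every $(j-1,y)'$ to every $(j,x)'$. An arc into $(j,x)'$ has weight $2xq^{d-j}$.
- From $(d,x)'$ there is an arc of weight $1$ to the sink favoured by the last digit $x$, and an arc of weight $2$ to the other sink.

Thus the path that spells $t$ has weight $2t+1$ if it ends in the favoured sink, and weight $2t+2$ otherwise.

The unweighted circuit $H_t$ has the following arcs.

- There is a path $s\to(1,t_1)'\to\dots\to(d,t_d)'$, continued to the favoured sink of $t$.
- For each $j$ and each $x<t_j$, there is an arc from the predecessor of $(j,t_j)'$ on this path to $(j,x)''$.
- There are arcs from every $(j-1,y)''$ to every $(j,x)''$, and from every $(d,x)''$ to both sinks.

The paths of $H_t$ spell every number less than $t$ with either sink, spell $t$ with its favoured sink, and spell nothing else. These are exactly the numbers and sinks that have weight at most $2t+1$ in $H^*$. By Assertion 11, for all $S,T,c$,
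$$\operatorname{ord}\varphi_c(S,T)\le2t+1\text{ for }H^*\iff\varphi_c(S,T)\ne0\text{ for }H_t.\tag{5}$$

Let $G_t=G^{\to}(H_t)$ for even $t$ and $G_t=G^{\leftarrow}(H_t)$ for odd $t$. Let $\Sigma(\varepsilon)$ be the matrix (2) for $H^*$ and the last choice of $M$, with algebraically independent real numbers substituted for the indeterminates. The substitution preserves all orders and ranks.

We choose these numbers as follows. Take the entries of $Z$ in $[-1,1]$. Then the links can realize $Z$ with port variances that are bounded for $0\le\varepsilon\le1$. Take $D,D'$ close to zero and $P,Q,\Gamma$ close to identity matrices. After the contributions of the ports are subtracted, $P,Q,\Gamma$ are still strictly diagonally dominant. So these remainders can be realized by the links within $X$, $Y$ and $W$, together with positive error variances. Hence $\Sigma(\varepsilon)$ lies in the model of $G^*(H^*)$ and is positive definite.

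**Assertion 13.** *Parts 1, 3 and 4 of Theorem 4 hold.*

*Proof.* Part 1. By Assertion 12, it suffices to prove (5) with $g$ in place of $\varphi_c$, where each side uses its own choice of $M$. For $k\ne1$ this follows from (3) and (5), because the rank of $MK$ is the same on both sides.

Let $k=1$. By symmetry we may suppose that $t$ is even. In $H_t$, any index set within which $b$ is linked is also one within which $a$ is linked. By Assertion 11, if the condition in (5) holds for $\{b\}$, then it holds for $\{a\}$. The first row of $M$ is the same for $G_t$ and for $\Sigma(\varepsilon)$, so $\mu_a$ is the same.

Case 1: $\mu_a\ne0$. On each side, the condition for $g$ is equivalent to the condition for $\varphi_{\{a\}}$, whatever $\mu_b$ is.

Case 2: $\mu_a=0$. Then $g=\mu_b\varphi_{\{b\}}$. The coefficient $\mu_b$ is nonzero on both sides or on neither, since the rank of $MK$ is the same.

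In both cases (5) gives the claim.

Part 3 is Assertion 12(3).

Part 4. In $H^*$ the sinks $a$ and $b$ are linked within the same index sets. So $\varphi_{\{a\}}\ne0$ if and only if $\varphi_{\{b\}}\ne0$. By (3), whether $g$ vanishes therefore does not depend on the choice of $M$. By Assertion 12, the minors of $\Sigma(\varepsilon)$ that are nonzero polynomials are exactly those in $\mathcal D_n(G^*(H^*))$. These polynomials have no zeros for small $\varepsilon>0$. So $\Sigma(\varepsilon)$ is faithful to $G^*(H^*)$. ■

It remains to show that the constraints determine the causal direction. The argument is a version for ranks of the inference from minimal separating sets to ancestors (cf. [2]).

**Assertion 14.** *Part 2 of Theorem 4 holds.*

*Proof.* By symmetry, let $t$ be even. Put $S=X_{U_t}\cup\{X_0\}$ and $T=Y_{U_t}$, so that $|S|=7d+1$. These sets consist of whole blocks. Hence $\varphi_c(S,T)\ne0$ if and only if the corresponding ports have a perfect matching. Within $U_t$, the circuit $H_t$ links $a$ but not $b$. By Assertion 10, $\varphi_{\{a\}}(S,T)\ne0$ and $\varphi_{\{b\}}(S,T)=0$.

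From (2) we obtain the following facts about the minors of $G_t$, regarded as functions on its model.

(i) $\det\Sigma[S,T\cup\{B\}]=\lambda\varphi_{\{a\}}+\varphi_{\{b\}}\ne0$.

(ii) $\det\Sigma[S\cup\{A\},T\cup\{A,B\}]=\pm\Gamma_{AA}\varphi_{\{b\}}=0$. To see this, subtract $\lambda$ times column $A$ from column $B$ and expand along row $A$.

(iii) $A$ is uncorrelated with every variable of $Y$. The variable $C$ is uncorrelated with every variable of $X$, but is correlated with $A$.

These facts concern minors of order at most $7d+2$. So they hold in every net $G'$ with $\mathcal D_r(G')=\mathcal D_r(G_t)$.

By (ii) and Theorem 2, some pair $(L,R)$ with $|L|+|R|\le|S|$ t-separates $S\cup\{A\}$ from $T\cup\{A,B\}$ in $G'$. The trek of length zero at $A$ shows that $A\in L$ or $A\in R$. The pair also t-separates $S$ from $T\cup\{B\}$, and by (i) no smaller pair does. So $A$ lies on some trek from $S$ to $T\cup\{B\}$. Therefore $A\leadsto v$ in $G'$ for some $v\in S\cup T\cup\{B\}$.

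If $v\in T$, then a trek joins $A$ to a variable of $Y$, contrary to (iii). If $v\in S$, then a trek from $C$ to $A$ extends to a trek from $C$ to a variable of $X$, again contrary to (iii). Hence $v=B$. ■

Assertions 13 and 14 complete the proof of Theorem 4.

## 7. Conclusion

We extended the mind change analysis of Bayes net learning to linear Gaussian nets with arbitrarily many hidden variables. From the outcomes of rank tests, the mind change complexity is $2^{\Theta(n)}$. Exponentially many of the changes can be reversals of one identified causal direction, and they can occur along a single sample. From the sample itself, the complexity of the same task is exactly $\binom n2$, the value found in [12] for nets without hidden variables. A finite set of additional polynomial tests also achieves this bound.

These are worst-case results. The reversals in Theorem 7 involve very weak dependencies and correspondingly large samples. They concern algorithms that are correct for all nets, so structural assumptions such as those of [13, 7, 3] may exclude them. We make no claim about the running time of the learner in Theorem 8. It remains open whether the quadratic bound can be attained with additional tests that have a graphical description, as rank tests do.
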